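# On Spurious Agreement in Robust Cross Domain Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tukey's Gromov-Wasserstein (TGW) distance caps distortions at a threshold $\tau$, so it rewards a coupling only for pairs whose distances agree to within $\tau$. We ask how much agreement a coupling can produce between spaces of different dimensions. Between densities on $\mathbb R^s$ and $\mathbb R^d$, the answer has exact order $\sqrt\tau$, $\tau\log(1/\tau)$ or $\tau$, according as $d-s$ is one, two or larger. Up to the power of the logarithm, no metric space of dimension $s$ does better than $\mathbb R^s$. The same law holds for $n$ samples up to an additive $O(n^{-1}\log^3 n)$, in every dimension. We deduce that the optimal plan recovers a lower-dimensional shape under any proportion below one of outliers with a bounded density. For curves in $\mathbb R^d$, $d\ge4$, an inlier fraction much larger than $\sqrt\tau$ suffices, and this order is sharp.

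## 1 Introduction

The Gromov-Wasserstein (GW) distance aligns two distributions by matching their internal distances (Mémoli, 2011). To protect it from outliers, Chakrabarty, Basu and Das (2024) cap the distortion and define

$$
d_{\rm TGW}(\mu,\nu)=\frac12\inf_{\pi\in\Pi(\mu,\nu)}\Big\|\,|d_X(x,x')-d_Y(y,y')|\wedge\tau\,\Big\|_{L^p(\pi\otimes\pi)},\qquad 1\le p<\infty .
$$

They bound the increase in this value that contamination can cause. The cap, however, also creates an opposite danger. A large error costs no more than a moderate one, so a coupling may abandon most pairs in order to match the rest very precisely. If outliers can be arranged to agree in this way, the optimizer will prefer them to a faint true copy of the shape.

We therefore ask: *what fraction of pairwise distances can a coupling preserve to within $\tau$ when the two spaces have different dimensions?* This fraction is the noise floor of TGW. It governs the basic shape matching problem in which a curve or surface is surrounded by Gaussian or Cauchy outliers.

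**Contributions:**

- We bound the agreement between a density on $\mathbb R^d$ and an arbitrary metric space of dimension $s<d$ (Theorem 2), and give matching constructions (Theorem 4). There is a phase transition at $d-s=2$. Above it, we find the first-order expansion of TGW (Corollary 6).
- We transfer the bound to empirical measures, uniformly over all placements of the sample in the lower-dimensional space (Theorem 7).
- We show that the optimal plan withstands a proportion of diffuse outliers tending to one (Theorem 9), at a rate that is sharp for curves in $\mathbb R^d$, $d\ge4$ (Proposition 10).

## 2 Related Work

The contamination bound of Chakrabarty et al. (2024) has the term $\tau\epsilon^{1/p}$, where $\epsilon$ is the outlier proportion. Since $d_{\rm TGW}\le\tau/2$, it is informative only for $\epsilon<2^{-p}$. Gong, Nietert and Goldfeld (2025) obtain minimax rates for estimating the GW value under adversarial contamination with $\epsilon<1/2$, and leave the plan aside. We assume that outliers have a bounded density, and in return control the plan as $\epsilon\to1$. Lerman and Zhang (2014) prove results in this spirit for linear subspaces. Known empirical rates for GW (Zhang et al., 2024; Leung et al., 2026a,b) concern additive error and deteriorate with dimension. Our sample bound is of a different kind, since it loses a constant factor but has a dimension-free exponent.

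Embeddings with slack (Kleinberg et al., 2009) preserve most distances up to a multiplicative factor. Closer to our question, Raz and Solymosi (2019) show that fixing $Cn^{3/2}\log n$ distances among $n$ planar points, no three collinear, forces a rigid part. Their result concerns exact distances in equal dimensions.

Our tools have classical sources. Lemma 1 is the $L^2$ smoothing of spherical means behind the theorems of Stein (1976) and Mattila (1987), and we prove it through the identity of Liu (2019). The Fourier argument for the critical Euclidean case is in the tradition of Falconer (1985) and Eswarathasan et al. (2011). The slab and tube constructions are of Knapp type. For non-smooth metrics, we combine smoothing with a self-bounding form of chaining (Dudley, 1967). The sample argument adapts exhaustive sampling (Arora et al., 1999) and the fingerprint idea of Kleitman and Winston (1982).

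**Notations:** The mass of a measure $\pi$ is $|\pi|$, and $H^a$ is the $L^2$ Sobolev space of order $a$. We write $\wedge$ and $\vee$ for minimum and maximum. Unless stated otherwise, constants in $\lesssim$ depend only on $p$ and the parameters $d,s,K,K_0,M$ below.

## 3 Preliminaries

**Agreement:** Let $(\mathcal X,d_X)$ be a compact metric space and let $d\ge2$. For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal X\times\mathbb R^d$, put $\Delta(z,z')=|y-y'|-d_X(x,x')$. Given measures $\pi,\pi'$ on this product, define

$$
A_\tau(\pi,\pi')=\iint\big(1-|\Delta/\tau|^p\big)_+\,d\pi\,d\pi',\qquad N_\tau(\pi,\pi')=\pi\otimes\pi'\{|\Delta|\le\tau\}.
$$

Write $A_\tau(\pi)=A_\tau(\pi,\pi)$, and call $\mathcal A_\tau(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}A_\tau(\pi)$ the *agreement*. The maximum exists by weak compactness, and its maximizers are the optimal TGW plans. Indeed,

$$
\big(2d_{\rm TGW}(\mu,\nu)/\tau\big)^p=1-\mathcal A_\tau(\mu,\nu),\qquad \tfrac12N_{\tau/2}\le A_\tau\le N_\tau. \tag{1}
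$$

Any measure with marginals dominated by $\mu$ and $\nu$ extends to a coupling, and extension does not decrease $A_\tau$.

**Assumption 1.** *The space $\mathcal X$ has diameter at most one. For some $s\in(0,d)$ and every $\delta\in(0,1]$, it has a $\delta$-net with at most $K\delta^{-s}$ points.*

This assumption is in force throughout. The diameter bound is a normalization. We call a sub-probability measure on $\mathbb R^d$ *diffuse* if it has a density bounded by $M$. We call it *$s$-Frostman* if every ball of radius $r$ has mass at most $K_0r^s$. A measure on $\mathcal X\times\mathbb R^d$ receives these names according to its second marginal.

**Pinned distances:** Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $[0,2]$ and supported in $[-3,3]$. For a bounded integrable $f$ on $\mathbb R^d$, set

$$
v_{f,y'}(r)=\chi(r)\,r_+^{d-1}\int_{S^{d-1}}f(y'+r\omega)\,d\omega .
$$

This is the density of $|y-y'|$ under $\chi(|y-y'|)f(y)\,dy$.

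**Lemma 1 (Smoothing).** *Suppose that either*

*(a) $\sigma$ is Lebesgue measure and $m=d$, or*

*(b) $\sigma$ is $s$-Frostman with $s<(d-1)/2$, and $m=s+1$.*

*Then $\int\|v_{f,y'}\|^2_{H^{(m-1)/2}}\,d\sigma(y')\lesssim\|f\|_2^2$.*

Proofs not given in the text are in Appendix A.

## 4 Tukey's Gromov-Wasserstein Across Dimensions

Let $k=d-s$ be the dimension gap, and define

$$
\rho(\tau)=\begin{cases}\tau^{k/2},&k<2,\\ \tau\log^b(2/\tau),&k=2,\\ \tau,&k>2.\end{cases}
$$

Here $b=1$ if $\mathcal X$ is a subset of Euclidean $\mathbb R^s$, and $b=s\vee1$ otherwise. We establish this rate for populations in Section 4.1 and for samples in Section 4.2. Section 4.3 applies it to contamination.

### 4.1 The Dimension Gap

**Theorem 2 (Spurious agreement).** *Let $\tau\in(0,1)$ and let $\pi$ be diffuse.*

*(i) If $\pi'$ is diffuse, then $N_\tau(\pi,\pi')\lesssim\rho(\tau)\sqrt{|\pi||\pi'|}$. In particular, $\mathcal A_\tau(\mu,\nu)\lesssim\rho(\tau)$ for every $\mu\in\mathcal P(\mathcal X)$ and every diffuse probability $\nu$.*

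*(ii) If $\pi'$ is $s$-Frostman and $s<(d-1)/2$, then $N_\tau(\pi,\pi')\lesssim\sqrt{\tau|\pi||\pi'|}$.*

We prove a stronger statement, in which $d_X(\cdot,x')$ is replaced by the best 1-Lipschitz function for each pin $y'$. Fix $(\sigma,m)$ as in Lemma 1, and write $\|\cdot\|$ for the norm of $L^2(\sigma)$. Let $\kappa_{y'}$ be the image of $\chi(|y-y'|)\pi$ under $(x,y)\mapsto(x,r)$, where $r=|y-y'|$. For integers $j\ge0$, define

$$
G_j(y')=2^j\sup_g\kappa_{y'}\{|r-g(x)|<2^{-j}\},\qquad 
\mathcal M_\psi(y')=\sup_g\Big|\int\psi(r-g(x))\,d\kappa_{y'}\Big|.
$$

The suprema run over all 1-Lipschitz $g:\mathcal X\to\mathbb R$. For bounded continuous $\psi$, both functions are lower semicontinuous. Also $\|G_j\|<\infty$, since $G_j(y')\le2^j\pi(\mathcal X\times B(y',3))$.

Call $\psi$ a *wave of order $j$* if $\hat\psi(t)=h(2^{-j}t)$, where $h$ is supported in $[-2,2]$, satisfies $\|h\|_{C^2}\lesssim1$, and vanishes on $[-\frac12,\frac12]$ when $j\ge1$. Integration by parts gives (2) below, and Cauchy-Schwarz in frequency gives (3):

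$$
|\psi'(u)|\lesssim 2^{2j}(1+2^j|u|)^{-2}, \tag{2}
$$

$$
\sup_c\Big|\int\psi^{(l)}(r-c)v(r)\,dr\Big|\lesssim2^{j(l+1-m/2)}\|v\|_{H^{(m-1)/2}},\qquad l=0,1. \tag{3}
$$

**Lemma 3 (One frequency).** *Let $\theta=1/(s\vee1)$ and $a_j=2^{j(1-(m-s)/2)}|\pi|^{1/2}$. Every wave of order $j$ satisfies*

$$
\|\mathcal M_\psi\|\lesssim a_j+\|G_j\|^{1-\theta}a_j^\theta .
$$

**Proof.** Fix $I>j$ and take $2^{-i}$-nets from Assumption 1. Let $P_Ix$ be the point of the $I$-th net nearest to $x$. For $i<I$, let $P_ix$ be the point of the $i$-th net nearest to $P_{i+1}x$. Ties are broken by a fixed order. Then $P_i$ is a function of $P_{i+1}$, and

$$
d_X(P_ix,P_{i+1}x)\le2^{-i},\qquad d_X(x,P_ix)\le2^{1-i}.
$$

For each level set $E$ of $P_i$, let $f_E$ be the density of $\pi(E\times\cdot)$. Put $S_i(y')=\sum_E\|v_{f_E,y'}\|_{H^{(m-1)/2}}$. By Lemma 1 and Cauchy-Schwarz,

$$
\|S_i\|\lesssim\sum_E\|f_E\|_2\lesssim\sum_E\pi(E\times\mathbb R^d)^{1/2}\lesssim2^{is/2}|\pi|^{1/2}. \tag{4}
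$$

We telescope from $g(P_jx)$ to $g(x)$. By (3),

$$
\Big|\int\psi(r-g(P_jx))\,d\kappa_{y'}\Big|\lesssim2^{j(1-m/2)}S_j,
$$

and the right side has norm $O(a_j)$. For $j\le i<I$, consider the increment

$$
T_i=\sup_g\Big|\int\big[\psi(r-g(P_{i+1}x))-\psi(r-g(P_ix))\big]\,d\kappa_{y'}\Big|.
$$

We bound it in two ways. On each level set of $P_{i+1}$, the two shifts are constants differing by at most $2^{-i}$. Hence (3) with $l=1$, together with (4), gives

$$
\|T_i\|\lesssim2^{j-i}\,2^{(i-j)s/2}a_j .
$$

On the other hand, both shifts lie within $2^{1-j}$ of $g(x)$. Hence (2) gives

$$
T_i\lesssim2^{j-i}\sup_g\int2^j\big(1+2^j|r-g(x)|\big)^{-2}d\kappa_{y'}\lesssim2^{j-i}G_j .
$$

For the last step, split the values of $r-g(x)$ into intervals of length $2^{-j}$, and use that $g+c$ is again 1-Lipschitz. The same argument bounds the final increment, from $g(P_Ix)$ to $g(x)$, by $O(2^{j-I}G_j)$. Letting $I\to\infty$, we obtain

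$$
\|\mathcal M_\psi\|\lesssim a_j+\sum_{l\ge0}2^{-l}\big(\|G_j\|\wedge2^{ls/2}a_j\big)\le a_j+\|G_j\|^{1-\theta}a_j^\theta\sum_{l\ge0}2^{-l(1-\theta s/2)}.
$$

The series converges because $\theta s\le1$. ∎

The first bound on $T_i$ is not summable when $s\ge2$. The second repairs this, at the price of involving the quantity we wish to estimate. The next proof closes that loop.

**Proof of Theorem 2.** Choose a Schwartz function $\varphi\ge\mathbf 1_{[-1,1]}$ with $\hat\varphi$ supported in $[-1,1]$. Let $\beta$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\beta_0=\beta$ and $\beta_j(t)=\beta(2^{-j}t)-\beta(2^{1-j}t)$. Then

$$
2^J\varphi(2^J\cdot)=\sum_{j=0}^J\psi_j,\qquad\hat\psi_j(t)=\hat\varphi(2^{-J}t)\beta_j(t),
$$

and $\psi_j$ is a wave of order $j$, uniformly in $J$. Thus $G_J\le\sum_{j\le J}\mathcal M_{\psi_j}$ for every $J$.

Set $\Gamma=\max_{j\le J}\|G_j\|$ and $B=(\sum_{j\le J}a_j^\theta)^{1/\theta}$, so that $\sum_{j\le J}a_j\le B$. Lemma 3 yields $\Gamma\lesssim B+\Gamma^{1-\theta}B^\theta$. Since $\Gamma$ is finite, it follows that

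$$
\|G_J\|\lesssim\Big(\sum_{j\le J}a_j^\theta\Big)^{1/\theta}. \tag{5}
$$

Now take $\tau<2^{-J}\le2\tau$. If $|\Delta|\le\tau$, then $|y-y'|\le2$ and $\chi(|y-y'|)=1$. Suppose the second marginal of $\pi'$ is at most a constant times $\sigma$. Choosing $g=d_X(\cdot,x')$ gives

$$
N_\tau(\pi,\pi')\le2^{-J}\int G_J(y')\,d\pi'\lesssim\tau\|G_J\|\,|\pi'|^{1/2}.
$$

Case (a) has $m-s=k$, and summing (5) proves (i) with $b=s\vee1$. Case (b), with $\sigma$ the second marginal of $\pi'$, has $m-s=1$ and proves (ii). The improvement to $b=1$ for $\mathcal X\subset\mathbb R^s$ is proved in Appendix A. ∎

**Theorem 4 (Sharpness).**

*(i) Let $\mathcal X\subset\mathbb R^s$ and let $\nu$ be diffuse. Suppose each of $\mu,\nu$ dominates a positive multiple of Lebesgue measure on some ball. Then, as $\tau\to0$ and with constants depending on $\mu,\nu$,*

$$
1-\Big(\frac{2d_{\rm TGW}(\mu,\nu)}{\tau}\Big)^p\asymp\begin{cases}\sqrt\tau,&d-s=1,\\ \tau\log(1/\tau),&d-s=2,\\ \tau,&d-s\ge3.\end{cases}
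$$

*(ii) Let $s\ge1$ be real, let $0<k<2$, and let $\nu$ be uniform on $[0,1]^d$. For every small $\tau$, there is a pair $(\mathcal X,\mu)$ satisfying Assumption 1, with $K$ independent of $\tau$, such that $\mathcal A_\tau(\mu,\nu)\gtrsim\tau^{k/2}$.*

**Proof of (i).** The upper bounds are Theorem 2. After translation, $\mu$ and $\nu$ dominate multiples of Lebesgue measure on $[-c,c]^s$ and $[-c,c]^d$, for some $c\le1$. By (1) and the extension property, it suffices to construct a law of $(x,y)$, with bounded marginal densities on these cubes, for which $N_{\tau/2}\gtrsim\rho(\tau)$. Put $Q=|y-y'|^2-|x-x'|^2$, so that $|\Delta|\le|Q|/|x-x'|$.

For $k\ge3$, take $x$ and $y$ independent and uniform. Both pairwise distances have densities bounded below on $[c/4,c]$, which gives order $\tau$.

For $k=1$, take $y=(x,w)$ uniform. Then $Q=(w-w')^2$. The event $\{|x-x'|\ge c,\ Q\le c\tau/2\}$ has probability of order $\sqrt\tau$.

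For $k=2$, take $x$ uniform on $\{x\in[-c,c]^s:|x_1|\ge c/2\}$. Independently take $\vartheta$ uniform on $[0,1]$ and $w$ uniform on $[-c,c]$. Set

$$
y=(x_1\cos\vartheta,\ x_1\sin\vartheta,\ x_2,\dots,x_s,\ w).
$$

This map is injective with Jacobian $|x_1|\ge c/2$, so $y$ has a bounded density. When $x_1x_1'<0$, we have $|x-x'|\ge c$ and

$$
Q=(w'-w)^2-u^2,\qquad u=2\sqrt{|x_1x_1'|}\,\sin(t/2),\qquad t=\vartheta'-\vartheta .
$$

Restrict further to $\vartheta\le\frac12$, $t\in[\sqrt\tau,\frac14]$, $w\le0$ and $w'-w\in[u,u+c\tau/(8t)]$. Since $u\le ct$, we get $0\le Q\le c\tau/2$. This event has probability at least a constant times $\int_{\sqrt\tau}^{1/4}(\tau/t)\,dt\asymp\tau\log(1/\tau)$. ∎

**Remark 5 (Projections fail at the critical gap).** Let $k=2$ in Theorem 4(i), and suppose $\mu$ is an orthogonal projection of $\nu$. Under the coupling $y=(x,w)$, a match requires $|w-w'|^2\le3\tau$ with $w\in\mathbb R^2$. Its agreement is therefore $O(\tau)$. The rotating coupling above beats this natural correspondence by an unbounded factor.

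Beyond the critical gap, the problem has a limit that no longer depends on $p$.

**Corollary 6 (First-order expansion).** *Let $k>2$ and let $\nu$ be diffuse. There is $\eta>0$ such that, for every $\pi\in\Pi(\mu,\nu)$, the law of $\Delta$ has an $\eta$-Hölder density $f_\pi$ on $[-1,1]$, with uniformly bounded norm. Moreover,*

$$
\mathcal A_\tau(\mu,\nu)=\frac{2p}{p+1}\,\tau\max_{\pi\in\Pi(\mu,\nu)}f_\pi(0)+O(\tau^{1+\eta}),
$$

*and every weak limit of optimal plans as $\tau\to0$ maximizes $f_\pi(0)$.*

**Proof.** Let $\lambda$ be the law of $\Delta$ under $\chi(|y-y'|)\,\pi\otimes\pi$. It coincides with the unweighted law on $[-1,1]$. In case (a), (5) gives $\sup_j\|G_j\|\lesssim1$. Lemma 3 then gives

$$
\|\check\beta_j*\lambda\|_\infty\le\int\mathcal M_{\check\beta_j}\,d\nu\lesssim2^{-j\theta(k/2-1)}.
$$

By Bernstein's inequality, $f_\pi=\sum_j\check\beta_j*\lambda$ is uniformly $\eta$-Hölder for $\eta<1\wedge\theta(k/2-1)$. Each term, evaluated at zero, is weakly continuous in $\pi$, and hence so is $f_\pi(0)$. Integrating $(1-|u/\tau|^p)_+$ against $f_\pi$ proves the expansion uniformly in $\pi$. Both remaining claims follow. ∎

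### 4.2 Agreement in Samples

Let $\hat\nu_n$ be the empirical measure of $n\ge2$ independent draws $Y_i$ from $\nu$. Comparing $\hat\nu_n$ with $\nu$ in Wasserstein distance says nothing at resolution $\tau$ unless $n\gg\tau^{-d}$. The population law in fact sets in much earlier.

**Theorem 7 (Sample agreement).** *Let $\nu$ be diffuse, with $\int|y|^\zeta d\nu\le M$ for some $\zeta>0$. For each $\tau\in(0,\frac1{10})$, with probability at least $1-2/n$,*

$$
\sup_{\mu\in\mathcal P(\mathcal X)}\mathcal A_\tau(\mu,\hat\nu_n)\lesssim\rho(\tau)+\frac{\log^3n}{n},
$$

*where the constant also depends on $\zeta$. In the setting of Theorem 4(i), the left side has expectation at least a constant times $\rho(\tau)+1/n$.*

The supremum covers every empirical measure on $\mathcal X$, including one chosen after seeing the data. The proof uses the factor $\sqrt{|\pi||\pi'|}$ in Theorem 2 through the following lemma.

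**Lemma 8 (Transference).** *Let $\mathcal N,\Omega$ be finite sets, $\sim$ a symmetric relation on $Z=\mathcal N\times\Omega$, and $\nu$ a probability on $\Omega$. Suppose that*

$$
\pi\otimes\pi'\{z\sim z'\}\le\varrho\sqrt{|\pi||\pi'|}
$$

*whenever both $\Omega$-marginals are dominated by $\nu$. Draw $\omega_1,\dots,\omega_n$ independently from $\nu$, and put $L=1+\log(n|Z|)$. With probability at least $1-1/n$, every choice of $z_i\in\mathcal N\times\{\omega_i\}$ has at most $C(n^2\varrho+nL^2\log n)$ related pairs, where $C$ is absolute.*

**Proof.** For a measure $\pi$ on $Z$, set $F_\pi(\omega)=\max_{x\in\mathcal N}\pi\{z':z'\sim(x,\omega)\}$.

*Step 1 (Level sets).* We show that, with probability at least $1-1/n$, simultaneously for all $\pi$ and $t>0$,

$$
\hat\nu_n\{F_\pi\ge t\}\le2\nu\{F_\pi\ge t/4\}+\frac{52L^2|\pi|}{nt}. \tag{6}
$$

For $S\in Z^h$ and $1\le l\le h$, let $U(S,l)$ consist of those $\omega$ for which some $(x,\omega)$ is related to at least $l$ entries of $S$. A binomial variable exceeds twice its mean by $u$ with probability at most $e^{-u}$. Since $\sum_{h\ge1}h|Z|^he^{-4hL}\le1/n$, with the required probability all these sets satisfy

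$$
\hat\nu_n(U)\le2\nu(U)+4hL/n .
$$

By homogeneity, it suffices to prove (6) for $|\pi|=1$ and $t\le1$. Sample $S$ from $\pi$, with $h=\lceil12L/t\rceil\le13L/t$. By Chernoff's bounds, a point whose neighborhood has mass at least $t$ has at least $ht/2$ neighbors in $S$, and one whose neighborhood has mass below $t/4$ has fewer. Each assertion fails with probability at most $e^{-ht/12}<1/|Z|$. Hence some $S$ satisfies

$$
\{F_\pi\ge t\}\subset U(S,\lceil ht/2\rceil)\subset\{F_\pi\ge t/4\},
$$

which proves (6).

*Step 2 (Replacing one endpoint).* Suppose the $z_i$ have $nD$ related pairs $i<j$. We may assume $D\ge104L^2$. Repeatedly deleting indices of degree below $D$ leaves a nonempty set $V$ of minimum degree at least $D$. Put $w=|V|/n$ and $\pi=n^{-1}\sum_{i\in V}\delta_{z_i}$.

Applying (6) with $t=D/n$ gives $\nu\{F_\pi\ge D/(4n)\}\ge w/4$. Attach a maximizing $x$ to each $\omega$ in this set. After scaling, we obtain a measure $\pi'$ of mass $w/4$, with $\Omega$-marginal dominated by $\nu$, such that

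$$
\frac{wD}{16n}\le\pi\otimes\pi'\{z\sim z'\}\le\frac1n\sum_{i\in V}F_{\pi'}(\omega_i). \tag{7}
$$

*Step 3 (Replacing the other).* Attach maximizers to the set $E=\{F_{\pi'}\ge t\}$ in the same way. The hypothesis gives $t\nu(E)\le\varrho\sqrt{w\nu(E)}$, so $\nu(E)\le\varrho^2w/t^2$. By (6), the right side of (7) is therefore at most

$$
\int_0^1 w\wedge\Big(\frac{32\varrho^2w}{t^2}+\frac{52L^2w}{nt}\Big)dt\le Cw\Big(\varrho+\frac{L^2\log n}{n}\Big).
$$

Dividing by $w$ bounds $D$ as required. ∎

**Proof of Theorem 7.** Agreement is monotone in $\tau$, so we may assume $\tau\ge n^{-C}$ for a suitable constant $C$. With probability at least $1-1/n$, all samples lie in the ball of radius $(Mn^2)^{1/\zeta}$ about the origin. Let $\Omega$ partition this ball into $n^{O(1)}$ cells of diameter at most $\tau$, with its complement as one further cell. Let $\mathcal N$ be a $\tau$-net from Assumption 1. Then $L\lesssim\log n$.

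For bounded cells, declare $(x,\omega)\sim(x',\omega')$ if $|\Delta|\le3\tau$ for some $y\in\omega$, $y'\in\omega'$. In that case $|\Delta|\le5\tau$ for all such $y,y'$. The unbounded cell has no relations. Spreading mass within each cell proportionally to $\nu$, we see from Theorem 2 that Lemma 8 applies with $\varrho\lesssim\rho(\tau)$.

Given a plan $\pi$ with second marginal $\hat\nu_n$, draw $x_i$ independently from $\pi(\cdot\mid Y_i)$ and round it to $\mathcal N$. Every matched pair becomes a related pair, and the diagonal contributes at most $1/n$ to $A_\tau(\pi)$. Averaging over the $x_i$ proves the upper bound.

For the lower bound, sample $(X_i,Y_i)$ from an optimal population plan. The empirical plan has expected agreement $\frac1n+(1-\frac1n)\mathcal A_\tau(\mu,\nu)$, and Theorem 4 applies. ∎

### 4.3 Plan Recovery under Contamination

Consider Huber's model with inlier fraction $\alpha\in(0,1)$,

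$$
\nu=\alpha\nu_0+(1-\alpha)\nu_c .
$$

Here $\nu_0$ is an $s$-Frostman probability with support of diameter at most one, and $\nu_c$ is any diffuse probability. No moment condition is imposed on $\nu_c$. Every plan splits as $\pi=\alpha\pi_0+(1-\alpha)\pi_c$, where $\pi_0=\frac{d\nu_0}{d\nu}(y)\,\pi$ is its *inlier part*. Put $q=\lfloor s\rfloor+1$ and

$$
\gamma=\begin{cases}1/2,&s<(d-1)/2,\\ (q-s)/(2q),&\text{otherwise.}\end{cases}
$$

**Theorem 9 (Recovery).** *For $\tau\in(0,1)$, every optimal TGW plan between $\mu$ and $\nu$ satisfies*

$$
A_\tau(\pi_0)\ge\mathcal A_\tau(\mu,\nu_0)-C\,\tau^\gamma/\alpha .
$$

*Suppose in addition that $\mu$ has full support and $\nu_0=\iota_\#\mu$ for an isometric embedding $\iota$. If $\tau^\gamma/\alpha\to0$, every weak limit of $\pi_0$ is supported on the graph of an isometry between $\mathcal X$ and $\iota(\mathcal X)$.*

**Proof.** We first claim that

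$$
N_\tau(\pi_0,\pi_c)\lesssim\tau^\gamma. \tag{8}
$$

For $s<(d-1)/2$, this is Theorem 2(ii). The remaining case is treated in Appendix A.

Let $\mu_0$ be the first marginal of $\pi_0$, and let $\pi^*$ be optimal for $(\mu,\nu_0)$. The measure $(1-\alpha)\pi_c+\alpha\,\mu_0\otimes\nu_c$ belongs to $\Pi(\mu,\nu_c)$. Therefore

$$
\tilde\pi=\alpha\pi^*+(1-\alpha)\big[(1-\alpha)\pi_c+\alpha\,\mu_0\otimes\nu_c\big]
$$

belongs to $\Pi(\mu,\nu)$. Optimality of $\pi$ gives

$$
\alpha^2\mathcal A_\tau(\mu,\nu_0)+(1-\alpha)^4A_\tau(\pi_c)\le A_\tau(\tilde\pi)\le\alpha^2A_\tau(\pi_0)+2\alpha N_\tau(\pi_0,\pi_c)+(1-\alpha)^2A_\tau(\pi_c).
$$

We have $(1-\alpha)^2-(1-\alpha)^4\le2\alpha$ and $A_\tau(\pi_c)\lesssim\rho(\tau)\lesssim\tau^\gamma$. Together with (8), this proves the inequality.

In the isometric case $\mathcal A_\tau(\mu,\nu_0)=1$, so $A_\tau(\pi_0)\to1$ while $\tau\to0$. Hence $\Delta$ vanishes on all pairs in the support of any weak limit. That support projects onto $\iota(\mathcal X)$, so it is the graph of a distance-preserving map $\iota(\mathcal X)\to\mathcal X$. This map is onto, because a distance-preserving self-map of a compact space is onto. ∎

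For smooth curves in $\mathbb R^d$ with $d\ge4$, equipped with the ambient distance and normalized length, the condition is $\alpha\gg\sqrt\tau$. It cannot be weakened in general.

**Proposition 10 (Breakdown at $\sqrt\tau$).** *For every $d\ge4$, there are a bounded positive density $\mu$ on $[0,1]$, an isometric copy $\nu_0$ of it in $\mathbb R^d$, and a diffuse $\nu_c$ with the following property. If $\alpha=\sqrt\tau$, any choice of optimal plans satisfies $\limsup_{\tau\to0}A_\tau(\pi_0)<1$.*

## 5 Discussion

The noise floor of TGW is determined by the dimension gap, and it persists in samples until the average point has only polylogarithmically many matches. Its small size explains how a balanced plan, which must transport every outlier, can still align a vanishing fraction of inliers.

Our results concern global optimizers, and Theorem 9 is a population statement. We do not claim optimality of $\gamma$ when $s\ge(d-1)/2$, of the logarithmic power for non-Euclidean spaces at $k=2$, or of the factor $\log^3n$. Spaces of equal dimension and different curvature, such as the sphere and the plane, are beyond the present method.

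## Appendix A. Technical details and proofs

### Proof of Lemma 1

We first show that $g\mapsto v_{g,0}$ is bounded from $H^a(\mathbb R^d)$ to $H^a(\mathbb R)$ for $0\le a\le l:=\lfloor d/2\rfloor$. The case $a=0$ is Cauchy-Schwarz, so by interpolation it suffices to treat $a=l$.

Take $g\in C_c^\infty$ and put $F(r)=\int g(r\omega)\,d\omega$. Since $l\le d-1$, the weak derivatives of $v_{g,0}$ up to order $l$ are bounded by sums of terms $C\mathbf 1_{[0,3]}r^{d-1-i}|F^{(i')}|$ with $i+i'\le l$. If $i\le(d-1)/2$, the squared $L^2$ norm of such a term is at most

$$
C\int_0^\infty r^{d-1}|F^{(i')}|^2dr\lesssim\|g\|_{H^l}^2 .
$$

Otherwise $i=d/2$ and $i'=0$. Integration by parts then gives $\int_0^\infty r^{d-2}|F|^2\lesssim\int_0^\infty r^{d-1}|FF'|\lesssim\|g\|_{H^1}^2$.

The function $v_{f,y'}$ is unchanged when $f(y'+\cdot)$ is replaced by its rotational average. At radius $R$, the Fourier transform of that average is a constant times

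$$
E_R(y')=\int_{S^{d-1}}\hat f(R\omega)e^{iRy'\cdot\omega}\,d\omega .
$$

Since $(m-1)/2\le l$, we obtain

$$
\|v_{f,y'}\|_{H^{(m-1)/2}}^2\lesssim\int_0^\infty(1+R)^{m-1}|E_R(y')|^2R^{d-1}\,dR. \tag{9}
$$

On each unit cube $U$, we have

$$
\int_U|E_R|^2\,d\sigma\lesssim(1+R)^{1-m}\int_{S^{d-1}}|\hat f(R\omega)|^2\,d\omega. \tag{10}
$$

To see this in case (a), dominate $\mathbf 1_U$ by a Gaussian and expand the square. The resulting kernel on the sphere is $O(e^{-cR^2|\omega-\omega'|^2})$, and Schur's test gives $(1+R)^{1-d}$. In case (b), the $TT^*$ kernel is the Fourier transform of surface measure, which is $O((1+R|y-y'|)^{-(d-1)/2})$. Its integral against $\sigma$ is $O((1+R)^{-s})$, and Schur's test applies again.

By (9), (10) and Plancherel, the integral in the lemma over $U$ is $O(\|f\|_2^2)$. It depends only on the restriction of $f$ to the 3-neighborhood of $U$. These neighborhoods have bounded overlap, so summing over a tiling finishes the proof. ∎

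### Proof of Theorem 2 for $\mathcal X\subset\mathbb R^s$ and $k=2$

Split $\pi,\pi'$ according to unit cubes in $y$. Each cube interacts with boundedly many others. By Cauchy-Schwarz and translation, we may assume that both measures are supported in a fixed ball of $\mathbb R^{s+d}$.

Write $Q(z)=|y|^2-|x|^2$ and $z^*=(-x,y)$. Define

$$
I(t)=\iint e^{itQ(z-z')}d\pi\,d\pi',\qquad F(\xi)=\int e^{itQ(z)-2it\,z^*\cdot\xi}\,d\pi(z).
$$

Then $|I(t)|^2\le|\pi'|\int|F|^2d\pi'$. Let $|t|\ge1$. Choose a Schwartz function $\phi$ with compactly supported Fourier transform and $|\phi|\ge1$ on our ball. Both measures give mass $O(r^d)$ to every ball of radius $r$. Expanding the square therefore gives

$$
\int|\phi F|^2d\xi\lesssim\pi\otimes\pi\{|z-z'|\le C/|t|\}\lesssim|t|^{-d}|\pi| .
$$

The spectrum of $\phi F$ lies in a ball of radius $O(|t|)$. Hence $|\phi F|^2\lesssim|\phi F|^2*w_t$, where $w_t=|t|^{s+d}w(t\,\cdot)$ for a fixed, even, rapidly decreasing $w\ge0$. The bound on ball masses gives $\|w_t*\pi'\|_\infty\lesssim|t|^s$, so $\int|F|^2d\pi'\lesssim|t|^{s-d}|\pi|$. Including the trivial range $|t|\le1$, we conclude that

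$$
|I(t)|\lesssim(1+|t|)^{-1}\sqrt{|\pi||\pi'|}.
$$

Finally, $|\Delta|\le\tau$ implies $|Q(z-z')|\le3\tau$. With $\varphi$ as in Section 4.1,

$$
N_\tau(\pi,\pi')\le\iint\varphi\Big(\frac{Q(z-z')}{3\tau}\Big)d\pi\,d\pi'\lesssim\tau\int_{|t|\le1/\tau}|I(t)|\,dt\lesssim\tau\log(2/\tau)\sqrt{|\pi||\pi'|}.\qquad∎
$$

### Proof of Theorem 4(ii)

Define $h$ by $h^{d-1}=\tau^{k/2}$, and set

$$
E_1=[0,\tfrac18]\times[0,h]^{d-1},\qquad E_2=[\tfrac38,\tfrac12]\times[0,h]^{d-1}.
$$

Keep the Euclidean distance between points of different boxes. For $a,a'\in E_i$, use the distance $\sup_{c\in E_{3-i}}\big||a-c|-|a'-c|\big|$. The triangle inequalities follow from this definition and from the fact that it is at most $|a-a'|$. The diameter is at most one for small $\tau$.

Within a box, the distance between $(t,w)$ and $(t',w')$ is at most $|t-t'|+Ch|w-w'|$. For $\tau/8\le\delta\le1$, the $\delta$-covering number is thus at most a constant times

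$$
\delta^{-1}(1\vee h^2/\delta)^{d-1}=\delta^{-1}\vee\tau^k\delta^{-d}\lesssim\delta^{-s}.
$$

A smallest $\tau/8$-net $\mathcal X$ therefore satisfies Assumption 1 at all scales, with $K$ independent of $\tau$.

The unit cube contains $\asymp h^{1-d}$ disjoint translates of $E_1\cup E_2$. Map each to $\mathcal X$ by translating back and rounding, and map the remaining points arbitrarily. Let $\mu$ be the image of $\nu$. Points in opposite boxes of one translate have $|\Delta|\le\tau/4$. Such pairs have total mass $\gtrsim h^{1-d}h^{2(d-1)}=\tau^{k/2}$. ∎

### Proof of (8) for $s\ge(d-1)/2$

By Jensen's inequality,

$$
N_\tau(\pi_0,\pi_c)^q\le\int\pi_c\{z':|\Delta(z_i,z')|\le\tau\text{ for all }i\le q\}\,d\pi_0^{\otimes q}. \tag{11}
$$

Let $V$ be the $(q-1)$-volume spanned by the vectors $y_i-y_1$, with $V=1$ if $q=1$. It is the product of the distances from each $y_i$ to the affine span of its predecessors. These spans have dimension at most $q-2\le s-1$. By the Frostman condition, their $\eta$-neighborhoods have $\nu_0$-mass $O(\eta)$. Successive integration gives $\int V^{-1/2}d\pi_0^{\otimes q}\lesssim1$.

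Fix the $z_i$ with $V>0$. Write $y'-y_1=u+w$, where $u$ lies in the span of the $y_i-y_1$ and $w$ is orthogonal to it. Since $q\le d$, the variable $w$ has dimension at least one. On the set in (11) we have $|u|,|w|\le2$. For $\eta\le1$, the part with $|w|<\eta$ has mass $O(\eta)$.

Now confine $x'$ to one of $O(\tau^{-s})$ balls of radius $\tau$. Each $|y'-y_i|^2$ then lies in a prescribed interval of length $O(\tau)$. Subtracting these conditions confines $u$ to a set of volume $O(\tau^{q-1}/V)$. Given $u$, the value $|w|^2$ lies in an interval of length $O(\tau)$, which leaves volume $O(\tau/\eta)$ in $\{\eta\le|w|\le2\}$.

The integrand in (11) is therefore $O(\eta+\tau^{q-s}/(V\eta))$. It is also at most one, so optimizing $\eta$ bounds it by $O((\tau^{q-s}/V)^{1/2})$. Integrating and taking the $q$-th root proves (8). ∎

### Proof of Proposition 10

Let $\ell\le\frac1{100}$, and let $\mu$ be the equal mixture of the uniform laws on $[0,\ell]$ and $[0,1]$. Put $\iota(u)=ue_1$. Let $\nu_c$ be uniform on the ball of radius $\frac1{100}$ about $(\frac12,\frac12,0,\dots,0)$. Below, only $C_\ell$ depends on $\ell$. For $y'$ in this ball, the function $R(u)=|ue_1-y'|$ satisfies

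$$
|R'|\le\tfrac34\ \text{ and }\ 0\le R''\le3\ \text{ on }[0,1],\qquad R'\le-\tfrac12\ \text{ on }[0,\ell].
$$

*Step 1 (A distorted plan).* The convex function $\Phi(u)=R(u)+u^2/(2\ell)$ is minimized at some $u_*\in[\ell/2,3\ell/4]$. Put $x'(y')=\Phi(u_*)\in[\frac12,1]$. Since $\partial x'/\partial y_1'=-R'(u_*)\ge\frac12$, the law of $x'$ under $\nu_c$ has a density bounded independently of $\ell$. We may therefore couple a fixed fraction of $\nu_c$ to $\mu$ through this map.

Couple the inliers $ue_1$ with $u\in[\ell/4,\ell]$ to $x=u^2/(2\ell)\in[0,\ell]$. This map has slope at least $\frac14$, so it respects the marginal $\mu$ when $\alpha\le\frac14$. For an inlier and an outlier coupled in this way,

$$
0\le\Delta=\Phi(u)-\Phi(u_*)\le(u-u_*)^2/\ell .
$$

For small $\tau$, the set $\{|u-u_*|\le\sqrt{\tau\ell/2}\}$ lies in $[\ell/4,\ell]$ and has $\mu$-mass at least $\sqrt{\tau/(2\ell)}$. Hence

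$$
\mathcal A_\tau(\mu,\nu)\ge c\,\alpha\sqrt{\tau/\ell}=c\,\tau/\sqrt\ell. \tag{12}
$$

*Step 2 (Nearly isometric plans).* Let $\pi$ be optimal and put $\delta=1-A_\tau(\pi_0)$. Some point $(x_0,u_0e_1)$ matches a set of $\pi_0$-mass at least $1-\delta$. On that set, $x$ lies within $\tau$ of one of $x_0\pm(u-u_0)$.

If such a point also matches a given outlier $(x',y')$, then one of $R(u)\pm u$ lies in one of boundedly many prescribed intervals of length $O(\tau)$. Both functions are monotone with slope at least $\frac14$ in absolute value. The contribution to $N_\tau(\pi_0,\pi_c)$ is thus $O(\tau/\ell)$.

By Theorem 2(ii), the remaining inliers contribute at most $C_\ell\sqrt{\delta\tau}$. By Theorem 2(i) with $k=d-1\ge3$, we have $A_\tau(\pi_c)\le C\tau$. Combining these bounds with (12) and dividing by $\tau=\alpha^2$ gives

$$
c/\sqrt\ell\le1+C+C\sqrt\tau/\ell+2C_\ell\sqrt\delta .
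$$

Fix $\ell$ so small that $c/\sqrt\ell>2+C$. Then $\delta$ stays bounded away from zero as $\tau\to0$. ∎
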